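\documentclass[11pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\tA}{\tilde{\mathbf A}}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\te}{\tilde{\mathbf e}}
\newcommand{\epsy}{\varepsilon_{\mathbf y}}
\newcommand{\epsA}{\varepsilon_{\mathbf A}^{(K)}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\LS}{LS}

\begin{document}

\title{A Short Proof of the Recovery Performance of Greedy Pursuits with Replacement by Comparison of Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Gu bounded the recovery error of compressive sampling matching pursuit (CoSaMP), subspace pursuit (SP), and iterative hard thresholding (IHT) for compressible signals when neither the measurements nor the sensing matrix are known exactly. Their proof imports a separate convergence analysis for each algorithm. This paper gives a short self-contained proof of the same theorem, with the same hypotheses and constants, in which only IHT is analyzed. The other two algorithms are handled together by a comparison: one iteration of either leaves a squared residual at most $(1+\delta)/(1-\delta)$ times that of an IHT step from the same point, where $\delta$ is a restricted isometry constant. The comparison involves neither the signal nor the noise, and it rests on the Pythagorean theorem. It replaces the usual estimates of how much of the true support is found and how much is lost in each iteration.

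\textbf{Keywords:} Compressive sensing, general perturbations, restricted isometry property, greedy pursuits, hard thresholding, residual comparison.
\end{abstract}

\section{Introduction}

Compressive sensing seeks to reconstruct a signal $\mb x=\mb\Psi\mb s\in\mathbb R^N$ from $M<N$ linear measurements
\begin{align}
\mb y=\mb\Phi\mb x=\mb\Phi\mb\Psi\mb s,
\end{align}
where $\mb\Psi$ is an invertible basis matrix and $\mb s$ is close to a $K$-sparse vector, i.e., one with at most $K$ nonzero entries. Fast algorithms succeed at this task when $\mb\Phi\mb\Psi$ has the restricted isometry property (RIP) \cite{CT}. The subject of this paper is how briefly their success can be proved.

\subsection{Overview of Greedy Pursuits}

CoSaMP \cite{NT}, SP \cite{DM}, and IHT \cite{BD} maintain a $K$-sparse estimate whose support may change in every iteration, and are therefore called greedy pursuits with replacement in \cite{CG}. IHT takes a gradient step and keeps the $K$ largest entries. Foucart \cite{F} showed that its analysis takes only a few lines.

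CoSaMP and SP enlarge the support, solve a least squares problem, and prune the result. Their standard analyses \cite{NT,DM,F,FR,SXL,ZL} follow the true signal through these stages. They bound the part missed by the enlarged support, then the least squares error, and then the loss caused by pruning.

\subsection{Overview of Perturbation Analysis}

In applications the decoder may receive only
\begin{align}\label{model}
\ty=\mb y+\mb e,\qquad \tilde{\mb\Phi}=\mb\Phi+\mb\Delta,
\end{align}
with $\mb e$ and $\mb\Delta$ unknown. This model was studied for basis pursuit by Herman and Strohmer \cite{HS} and for CoSaMP by Herman and Needell \cite{HN}. The main theorem of Chen and Gu \cite[Theorem~2]{CG} gives an explicit bound of a common form for all three greedy pursuits. Its proof gathers the perturbations into one noise vector and then applies convergence estimates drawn from \cite{NT,DM,BD}. Nearly all of the work lies in those estimates.

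\subsection{Our Work}

We prove the theorem of Chen and Gu from the definition of RIP, by reducing CoSaMP and SP to IHT. Two observations suffice. The enlarged support of either algorithm contains the support of an IHT step. Moreover, least squares followed by pruning fits the data nearly as well as any $K$-sparse vector on the enlarged support. Hence both algorithms fit the data nearly as well as IHT would, and they inherit its error bound. The two known lemmas that we use are proved in full, so no outside result is assumed.

Section~2 recalls RIP, the algorithms, and the two lemmas. Section~3 states and proves the comparison and the main theorem. Section~4 relates the argument to earlier ones, and Section~5 concludes. The lemmas are proved in the Appendix.

\section{Preliminary}

\subsection{Restricted Isometry Property}

\begin{definition}[\cite{CT}]
The restricted isometry constant $\delta_k$ of a matrix $\mb A$ is the least $\delta\ge0$ for which all $k$-sparse vectors $\mb p$ obey
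\begin{align}
(1-\delta)\nrm{\mb p}^2\le\nrm{\mb A\mb p}^2\le(1+\delta)\nrm{\mb p}^2 .
\end{align}
\end{definition}

These constants are nondecreasing in $k$. Write $\|\mb A\|_2^{(K)}$ for the maximum of $\nrm{\mb A\mb p}$ over $K$-sparse unit vectors, so that $\|\mb A\|_2^{(K)}\le\sqrt{1+\delta_K}$. The tail of a compressible signal is controlled by the following form of \cite[Proposition~3.5]{NT}.

\begin{lemma}\label{tail}
For every $\mb t\in\mathbb R^N$,
\begin{align}
\nrm{\mb A\mb t}\le\|\mb A\|_2^{(K)}\big(\nrm{\mb t}+\|\mb t\|_1/\sqrt K\big).
\end{align}
\end{lemma}

\subsection{Greedy Pursuits with Replacement}

The algorithms take as input a vector $\ty$ and a matrix $\tA$, whose restricted isometry constants are written $\tilde\delta_k$. Throughout, $\delta$ is a number with $\tilde\delta_{3K}\le\delta<1$, and
\begin{align}
\gamma=\frac{1+\delta}{1-\delta},\qquad f(\mb p)=\nrm{\ty-\tA\mb p}.
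\end{align}
For an index set $T$ with $|T|\le3K$, let $\LS(T)$ be the unique minimizer of the residual $f$ among vectors supported in $T$. The vector $\mb z_k$ keeps $k$ entries of $\mb z$ of largest magnitude and is zero elsewhere, with ties broken arbitrarily. It is a nearest $k$-sparse vector to $\mb z$.

An iteration takes the $K$-sparse estimate $\mb u=\mb s^{[l-1]}$ to the $K$-sparse estimate $\mb v=\mb s^{[l]}$. With $\mb g=\tA^{\rm T}(\ty-\tA\mb u)$, the three rules are as follows.

\begin{itemize}
\item \textbf{IHT.} Set $\mb v=(\mb u+\mb g)_K$. Any such vector is called an \emph{IHT step from} $\mb u$.
\item \textbf{CoSaMP.} Let $V=\supp(\mb u)$, $\Omega=\supp(\mb g_{2K})$, and $\mb w=\LS(V\cup\Omega)$. Set $\mb v=\mb w_K$.
\item \textbf{SP.} Here $\mb u=\LS(V)$ for a current set $V$ with $|V|\le K$. Let $\Omega=\supp(\mb g_K)$ and $\mb w=\LS(V\cup\Omega)$. The next set is $V'=\supp(\mb w_K)$, and $\mb v=\LS(V')$.
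\end{itemize}

IHT and CoSaMP start at $\mb s^{[0]}=\mb 0$. SP starts with $V=\supp((\tA^{\rm T}\ty)_K)$ and $\mb s^{[0]}=\LS(V)$. This $\mb s^{[0]}$ is also the output of an SP iteration from the empty set and $\mb u=\mb0$, because in that iteration $\mb w$ is already $K$-sparse and $\mb v=\mb w$.

The only convergence estimate we need is the one for IHT due to Foucart \cite{F}.

\begin{lemma}\label{iht}
Let $\ty=\tA\mb p+\te$ with $\mb p$ being $K$-sparse. Every IHT step $\mb h$ from a $K$-sparse vector $\mb u$ satisfies
\begin{align}
\nrm{\mb h-\mb p}\le2\delta\nrm{\mb u-\mb p}+2\sqrt{1+\delta}\,\nrm{\te}.
\end{align}
\end{lemma}

\section{Recovery Performance of Greedy Pursuits with Replacement}

\subsection{Notations and Assumptions}

In the model (\ref{model}), assume $\mb y\ne\mb0$ and put $\mb A=\mb\Phi\mb\Psi$, $\mb E=\mb\Delta\mb\Psi$, and $\tA=\mb A+\mb E$. The constant $\delta_K$ refers to $\mb A$, and $\kappa_{\mb\Psi}=\nrm{\mb\Psi}\nrm{\mb\Psi^{-1}}$. The vector $\mb s$ need not be sparse, and its tail is $\mb s_K^c=\mb s-\mb s_K$. Following \cite{CG}, where $\sigma_K$ is denoted by $s_K$, define
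\begin{align}
r_K=\frac{\nrm{\mb s_K^c}}{\nrm{\mb s}},\quad
\sigma_K=\frac{\|\mb s_K^c\|_1}{\sqrt K\nrm{\mb s}},\quad
\epsy=\frac{\nrm{\mb e}}{\nrm{\mb y}},\quad
\epsA=\frac{\|\mb E\|_2^{(K)}}{\|\mb A\|_2^{(K)}} .
\end{align}
Their combined effect is measured by
\begin{align}
\varepsilon=\epsy+\epsA+(1+\epsy)(r_K+\sigma_K).
\end{align}

\subsection{Error Bounds of Greedy Pursuits with Replacement}

The first theorem is the comparison. It holds for every input vector $\ty$.

\begin{theorem}\label{compare}
Suppose an iteration of CoSaMP or SP takes $\mb u$ to $\mb v$. Then some IHT step $\mb h$ from $\mb u$ satisfies
\begin{align}
f(\mb v)^2\le\gamma f(\mb h)^2 .
\end{align}
\end{theorem}

The second is the main theorem of Chen and Gu.

\begin{theorem}[{\cite[Theorem~2]{CG}}]\label{main}
Run CoSaMP, SP, or IHT on $(\tA,\ty)$, and let $a,b,c,\tilde C,\tilde D$ be the corresponding constants in Table~\ref{constants}. If $\tilde\delta_{bK}\le c$, then for all $l\ge0$ the estimate $\mb x^{[l]}=\mb\Psi\mb s^{[l]}$ obeys
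\begin{align}\label{bound1}
\frac{\nrm{\mb x-\mb x^{[l]}}}{\nrm{\mb x}}\le\kappa_{\mb\Psi}\Big(a\tilde C^{\,l}+r_K+\tilde D\sqrt{1+\delta_K}\;\varepsilon\Big).
\end{align}
Moreover,
\begin{align}\label{bound2}
\frac{\nrm{\mb x-\mb x^{[l]}}}{\nrm{\mb x}}\le\kappa_{\mb\Psi}\Big(\tilde D\sqrt{1+\delta_K}+1\Big)\varepsilon
\end{align}
as soon as $a\tilde C^{\,l}\le\epsy+\epsA+\sigma_K$. In particular, whenever the logarithm is defined, (\ref{bound2}) holds for
\begin{align}\label{count}
l\ge\left\lceil\log_{\tilde C}\frac{\epsy+\epsA+\sigma_K}{a}\right\rceil .
\end{align}
\end{theorem}

\begin{table}[t]
\renewcommand{\arraystretch}{2}
\centering
\caption{The constants of \cite{CG}, with $\delta=\tilde\delta_{bK}$}\label{constants}
\begin{tabular}{cccc}
\toprule
 & CoSaMP & SP & IHT\\
\midrule
$(a,b,c)$ & $(1,\,4,\,0.171)$ & $(1.26,\,3,\,0.206)$ & $(1,\,3,\,0.353)$\\
$\tilde C$ & $\dfrac{4\delta}{(1-\delta)^2}$ & $\dfrac{2\delta+2\delta^2}{(1-\delta)^3}$ & $\sqrt8\,\delta$\\
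$\tilde D$ & $\dfrac{6+2\delta}{1-6\delta+\delta^2}$ & $\dfrac{5-4\delta-8\delta^2-\delta^4}{1-6\delta+6\delta^2-2\delta^3+\delta^4}$ & $\dfrac{2\sqrt{1+\delta}}{1-\sqrt8\,\delta}$\\[1ex]
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{compare}}

\begin{proof}
We first find an IHT step $\mb h$ supported in $T=V\cup\Omega$. Suppose $\mb u+\mb g$ has a nonzero entry at some $i\notin T$. This entry equals $g_i$ and was not selected, so $\Omega$ has its full size and $|g_j|\ge|g_i|$ for all $j\in\Omega$. At least $K$ of these $j$ lie outside $V$: for CoSaMP because $|\Omega|=2K$, and for SP because $\mb g$ vanishes on $V$ by the normal equations. At such $j$ the entry of $\mb u+\mb g$ is $g_j$. Thus, if ties are broken in favor of $T$, the index $i$ is not kept, and $\mb h=(\mb u+\mb g)_K$ is supported in $T$.

The residual vector of $\mb w=\LS(T)$ is orthogonal to the columns of $\tA$ indexed by $T$. Hence $f(\mb p)^2=f(\mb w)^2+\nrm{\tA(\mb p-\mb w)}^2$ for all $\mb p$ supported in $T$. Since $|T|\le3K$ and $\mb w_K$ is at least as close to $\mb w$ as $\mb h$ is,
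\begin{align}\label{chain}
f(\mb w_K)^2&\le f(\mb w)^2+(1+\delta)\nrm{\mb w_K-\mb w}^2\nonumber\\
&\le f(\mb w)^2+(1+\delta)\nrm{\mb h-\mb w}^2\nonumber\\
&\le f(\mb w)^2+\gamma\nrm{\tA(\mb h-\mb w)}^2\le\gamma f(\mb h)^2 .
\end{align}
Finally $f(\mb v)\le f(\mb w_K)$, because CoSaMP returns $\mb w_K$ and SP returns the best fit on its support.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Take $\delta=\tilde\delta_{bK}$. As in \cite{CG}, write
\begin{align}
\ty=\tA\mb s_K+\te,\qquad\te=\mb e-\mb E\mb s_K+\mb A\mb s_K^c ,
\end{align}
and let $d_l=\nrm{\mb s^{[l]}-\mb s_K}$.

\emph{The recursion.} For an iteration of CoSaMP or SP, Theorem~\ref{compare}, RIP, and the triangle inequality give
\begin{align*}
\sqrt{1-\delta}\,\nrm{\mb v-\mb s_K}-\nrm{\te}\le f(\mb v)\le\sqrt\gamma f(\mb h)\le\sqrt\gamma\Big(\sqrt{1+\delta}\,\nrm{\mb h-\mb s_K}+\nrm{\te}\Big).
\end{align*}
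As $1\le1/\sqrt{1-\delta}\le\sqrt\gamma$, it follows that $\nrm{\mb v-\mb s_K}\le\gamma\big(\nrm{\mb h-\mb s_K}+2\nrm{\te}\big)$. Lemma~\ref{iht} and $2\sqrt{1+\delta}\le2+\delta$ now yield
\begin{align}\label{recursion}
d_l\le\rho\,d_{l-1}+\tau\nrm{\te},\qquad
(\rho,\tau)=\begin{cases}
\big(2\delta,\ 2\sqrt{1+\delta}\,\big)&\text{for IHT},\\
\big(2\gamma\delta,\ \gamma(4+\delta)\big)&\text{for CoSaMP and SP}.
\end{cases}
\end{align}

\emph{The constants.} Each $\tilde C$ in Table~\ref{constants} increases with $\delta$ and is below $0.999$ at $\delta=c$, so $\tilde C<1$. We claim that
\begin{align}\label{dominate}
\rho\le\tilde C,\qquad\tau\le(1-\tilde C)\tilde D .
\end{align}
For IHT this is immediate. For CoSaMP it follows from $(1-\tilde C)\tilde D=(6+2\delta)/(1-\delta)^2$ and $\gamma\le1/(1-\delta)^2$. For SP it follows from $4+\delta\le4/(1-\delta)^2$, since the entries of the table can be written as
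\begin{align*}
\tilde C=\frac{2\gamma\delta}{(1-\delta)^2},\qquad
\tilde D=\gamma+\frac{4(1+\delta)}{1-5\delta+\delta^2-\delta^3}=\gamma+\frac{4\gamma}{(1-\delta)^2(1-\tilde C)} .
\end{align*}
Initially $d_0\le\nrm{\mb s}+\tilde D\nrm{\te}$. Indeed, $d_0=\nrm{\mb s_K}$ for IHT and CoSaMP, while $d_0\le\rho\nrm{\mb s_K}+\tau\nrm{\te}$ for SP, whose starting point is the output of an iteration from $\mb0$. Induction with (\ref{recursion}) and (\ref{dominate}) gives
\begin{align}\label{decay}
d_l\le\tilde C^{\,l}\nrm{\mb s}+\tilde D\nrm{\te}.
\end{align}

\emph{The perturbations.} Put $m=\|\mb A\|_2^{(K)}\nrm{\mb s}$. By Lemma~\ref{tail} and the definitions,
\begin{align*}
\nrm{\mb A\mb s_K^c}\le m(r_K+\sigma_K),\qquad
\nrm{\mb E\mb s_K}\le m\epsA,\qquad
\nrm{\mb e}=\epsy\nrm{\mb A\mb s}\le m\epsy(1+r_K+\sigma_K).
\end{align*}
Summing, $\nrm{\te}\le m\varepsilon\le\sqrt{1+\delta_K}\,\varepsilon\nrm{\mb s}$. Insert this in (\ref{decay}). Then (\ref{bound1}) follows from $a\ge1$ and
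\begin{align*}
\frac{\nrm{\mb x-\mb x^{[l]}}}{\nrm{\mb x}}\le\kappa_{\mb\Psi}\frac{\nrm{\mb s-\mb s^{[l]}}}{\nrm{\mb s}}\le\kappa_{\mb\Psi}\left(r_K+\frac{d_l}{\nrm{\mb s}}\right).
\end{align*}
Finally, (\ref{count}) implies $a\tilde C^{\,l}\le\epsy+\epsA+\sigma_K$. This inequality gives $a\tilde C^{\,l}+r_K\le\varepsilon$, which turns (\ref{bound1}) into (\ref{bound2}).
\end{proof}

\subsection{Discussion}

\textbf{Remark 1} The saving comes from measuring the effect of pruning by the residual. The elementary bound on the error, $\nrm{\mb w_K-\mb s_K}\le2\nrm{\mb w-\mb s_K}$, loses a factor of two. Combined with Lemma~\ref{iht}, it would lead to a rate near $4\delta$, whereas Table~\ref{constants} requires a rate near $2\delta$ for SP. In (\ref{chain}) the residual grows by at most the factor $\sqrt\gamma$, which tends to one as $\delta\to0$.

\medskip\noindent
\textbf{Remark 2} The proof gives somewhat more than Theorem~\ref{main}. The recursion (\ref{recursion}) holds with $\delta=\tilde\delta_{3K}$ for CoSaMP too. Thus (\ref{bound1}) is valid for all three algorithms with $a=1$, $b=3$, and $(\tilde C,\tilde D)$ replaced by $(\rho,\tau/(1-\rho))$, provided $\rho<1$. For CoSaMP and SP this condition reads $\tilde\delta_{3K}<(\sqrt{17}-3)/4\approx0.28$. For SP at $\delta=0.206$, for example, $\tau/(1-\rho)<18$, while the tabulated $\tilde D$ exceeds $1300$.

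\medskip\noindent
\textbf{Remark 3} The case $r_K=\sigma_K=0$ is the result for exactly sparse signals \cite[Theorem~3]{CG}. The bounds for oracle recovery with which Chen and Gu compare their theorem are a separate calculation, and are not revisited here.

\section{Related Works}

Theorem~\ref{main} is due to Chen and Gu \cite{CG}, as are the definition of $\te$ and the closing estimate of the perturbations. Lemma~\ref{tail} is due to Needell and Tropp \cite{NT}, and the Appendix proves it by the standard decomposition into blocks. Lemma~\ref{iht} and its proof are Foucart's \cite{F}. Results of a common form for the three algorithms also appear in \cite{BCTT,GE}, where the algorithms are analyzed one at a time.

Among the analyses that allow noise, a compact route is to use \cite{F} for IHT and the work of Song, Xia, and Liu \cite{SXL} for CoSaMP and SP. The latter proves an identification lemma for each of the two algorithms (Lemmas~6 and~7 there) and three estimates for least squares and pruning (Lemma~5 there). It then assembles them in a separate computation for each algorithm. For the purpose of Theorem~\ref{main}, all of this is replaced by Theorem~\ref{compare} and the display preceding (\ref{recursion}). The longer analyses do reach larger isometry constants: $\tilde\delta_{3K}<0.4859$ for SP \cite{SXL}, and $\tilde\delta_{4K}<0.5102$ for CoSaMP and $\tilde\delta_{3K}<0.618$ for IHT \cite{ZL}. We claim no improvement on those thresholds.

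The works closest in method are \cite{JTD,JTK}, which track the least squares objective. Jain, Tewari, and Dhillon \cite{JTD} treat CoSaMP and SP as members of one two-stage family. Their Theorem~8 is stated for noiseless measurements of sparse sign vectors, and for iterations that end with a least squares fit. Their Proposition~3 shows that hard thresholding may be restricted to the current support together with the $K$ largest entries outside it, which is the fact behind the first paragraph of our proof of Theorem~\ref{compare}. Jain, Tewari, and Kar \cite{JTK} observe that pruning after a full minimization increases the objective only moderately, and they use this when the working sparsity exceeds that of the target. Inequality (\ref{chain}) is an estimate of the same kind.

What we add is the choice of the IHT step as the competitor in that estimate. This makes a convergence analysis of the two-stage algorithms unnecessary, and it is accurate enough to give the constants of \cite{CG} at sparsity exactly $K$ and under arbitrary noise. We do not know of an earlier statement of this reduction.

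\section{Conclusion}

One iteration of CoSaMP or SP fits the data as well as an IHT step from the same point, up to a factor determined by the restricted isometry constant of order $3K$. Together with the short analysis of IHT, this proves the error bounds of Chen and Gu for all three algorithms, for compressible signals and general perturbations, with no loss in the constants.

\appendix

\section{Proofs of Lemma~\ref{tail} and Lemma~\ref{iht}}

\begin{proof}[Proof of Lemma~\ref{tail}]
Write $\mb t=\mb t^{(0)}+\mb t^{(1)}+\cdots$, where $\mb t^{(0)}$ holds the $K$ largest entries in magnitude, $\mb t^{(1)}$ the next $K$, and so on. For $j\ge1$, each entry of $\mb t^{(j)}$ has magnitude at most $\|\mb t^{(j-1)}\|_1/K$, so $\nrm{\mb t^{(j)}}\le\|\mb t^{(j-1)}\|_1/\sqrt K$. Therefore
\[
\nrm{\mb A\mb t}\le\|\mb A\|_2^{(K)}\sum_{j\ge0}\nrm{\mb t^{(j)}}\le\|\mb A\|_2^{(K)}\big(\nrm{\mb t}+\|\mb t\|_1/\sqrt K\big).\qedhere
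\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{iht}]
Let $\mb z=\mb u+\mb g$ and $\mb q=\mb h-\mb p$, so that $\mb z-\mb p=(\mb I-\tA^{\rm T}\tA)(\mb u-\mb p)+\tA^{\rm T}\te$. Expanding $\nrm{\mb z-\mb h}^2\le\nrm{\mb z-\mb p}^2$ gives
\begin{align*}
\nrm{\mb q}^2\le2\langle\mb q,\mb z-\mb p\rangle
=2\big\langle\mb q,(\mb I-\tA^{\rm T}\tA)(\mb u-\mb p)\big\rangle+2\langle\tA\mb q,\te\rangle .
\end{align*}
The supports of $\mb h$, $\mb u$, and $\mb p$ lie in one set of at most $3K$ indices. By RIP, the corresponding principal submatrix of the symmetric matrix $\mb I-\tA^{\rm T}\tA$ has its eigenvalues in $[-\delta,\delta]$, and $\nrm{\tA\mb q}\le\sqrt{1+\delta}\,\nrm{\mb q}$. Hence
\[
\nrm{\mb q}^2\le2\nrm{\mb q}\Big(\delta\nrm{\mb u-\mb p}+\sqrt{1+\delta}\,\nrm{\te}\Big),
\]
which proves the lemma.
\end{proof}

\end{document}
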